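# On Transportability of CVaR-Optimal Individualized Decision Rules with Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized decision rule (IDR) that gives each person the treatment with the largest conditional mean stays optimal when the covariate distribution, or case mix, changes. This fails under the conditional value at risk (CVaR) criterion of Qi, Pang and Liu, where the best treatment for one person depends on who else is in the population. We ask how much CVaR must be lost by a rule chosen without knowing the case mix. We take outcomes in $[0,1]$, known conditional outcome distributions and an unrestricted class of rules, and we consider the least favorable outcome model. For any finite number $K\ge2$ of treatments, the minimax regret of deterministic rules at tail level $\gamma$ is exactly $(1-\gamma)/2$ if $\gamma\le1/2$, and $(1-\gamma)/\{1+2\sqrt{\gamma(1-\gamma)}\}$ if $\gamma\ge1/2$. It is attained by an explicit rule that truncates the outcome at an individual cutoff. Maximizing one fixed expected utility can attain it if and only if $\gamma\le1/2$. For two treatments we also find the exact minimax regret of randomized rules, which is strictly smaller and changes form at $\gamma=1-\sqrt3/2$ and $\gamma=1/2$. Bounds for estimated rules and for small shifts are also given.

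**Keywords and Phrases:** Conditional value at risk; Covariate shift; Individualized decision rules; Minimax regret; Transportability

## 1 Introduction

Individualized decision rules are usually learned in one population and applied in others. A rule fitted to a clinical trial may become the guideline for both a referral hospital and a community practice, which see very different patients. Suppose that the law of the outcome given covariates and treatment is the same at every site, and that the class of rules is unrestricted. Under the expected outcome criterion, the difference between sites is then harmless, because the same rule is optimal for every covariate distribution.

Qi, Pang and Liu (2023) proposed to evaluate a rule $d$ by the average of the lowest $\gamma$-fraction of its outcomes $R(d)$,

$$
\sup_{\alpha\in\mathbb R}\Big\{\alpha-\frac1\gamma\mathbf E[(\alpha-R(d))_+]\Big\}. \tag{1}
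$$

They preferred this criterion to the truncated mean $\mathbf E[\min(R(d),L)]$ because a good cutoff $L$ is hard to specify. In (1) the population supplies the cutoff. As a result, the treatment that a person should receive depends on other people.

For example, take $\gamma=1/4$. Consider patients who score $3/8$ under a safe treatment. Under a risky treatment they score $1$ with probability $3/4$ and $0$ otherwise. In a clinic that sees only such patients, the safe and risky treatments have CVaR $3/8$ and $0$. In a clinic where they form a quarter of the patients and everybody else scores $1$, the values are $3/8$ and $3/4$. Whichever treatment a guideline names, one of the two clinics loses $3/8$.

This suggests the question that we study. *If a rule must be fixed before the case mix is known, how much CVaR must be given up, and which rule gives up the least?* We answer it for bounded outcomes at every level $\gamma$. In particular, the example above is the worst that can happen at $\gamma=1/4$.

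### 1.1 Related Literature

Regression and classification methods for mean-optimal IDRs are represented by Qian and Murphy (2011) and Zhao et al. (2012). Criteria based on the marginal outcome distribution include quantiles (Wang et al., 2018), rank-dependent welfare (Kitagawa and Tetenov, 2021) and CVaR (Qi et al., 2023; Fan et al., 2025). These papers optimize the criterion for a given covariate distribution. Covariate shift has been studied for the expected outcome by Mo et al. (2021) and Mandal (2026), among others. The dual representation in Qi et al. (2023) is also a statement about the *mean* in a perturbed population. Our target is the *CVaR* in the new population.

The closest earlier observation is due to Leqi and Kennedy (2021). They noted that under a marginal quantile criterion the decision for one group can depend on unrelated groups, and they responded by changing the criterion. Conditional criteria, such as those of Qi et al. (2019) and Fang et al. (2026), also give rules that are free of the case mix. For Markov decision processes, Hau et al. (2023) and Godbout and Durand (2025) gave examples in which CVaR optimization does not decompose over states, or in which no policy is optimal at all levels. We are not aware of earlier work that determines the loss in marginal CVaR caused by an unknown case mix, or a rule that minimizes it.

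We measure this loss by minimax regret, following Savage (1951) and Manski (2004). The exact results of Stoye (2009) for the mean and Guggenberger et al. (2026) for quantiles concern sampling uncertainty. The regret studied here remains even after an infinitely large trial.

### 1.2 Main Contributions and Outline

All our results assume outcomes in $[0,1]$ and an outcome model shared by all populations. We find the worst-case minimax regret of deterministic rules for any finite number of treatments, together with a rule that attains it. We determine when a fixed transformation of the outcome, followed by ordinary mean optimization, does equally well. For two treatments, we also solve the problem for randomized rules.

Section 2 formulates the problem and evaluates existing rules. Section 3 contains the three main theorems. Section 4 treats estimated rules, and Section 5 compares the guarantees numerically. Section 6 discusses small shifts and open questions. Proofs not given in the text are in the Appendix.

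## 2 Regret under an Unknown Case Mix

### 2.1 Notation and Basic Settings

Let $\mathcal X$ be a measurable covariate space and $\mathcal A$ a set of $K$ treatments, with $2\le K<\infty$. Outcomes lie in $[0,1]$, and larger is better. For any other known bounded range, all regrets are multiplied by its length. Fix $\gamma\in(0,1)$ and write $\bar\gamma=1-\gamma$.

An *outcome model* $\mathsf F$ specifies the conditional law $F_a(\cdot\mid x)$ of the potential outcome $R(a)$ given $X=x$, for each $a\in\mathcal A$. We regard it as known until Section 4. A *case mix* is a probability distribution $Q$ on $\mathcal X$. A deterministic IDR is a measurable map $d:\mathcal X\to\mathcal A$, and a randomized IDR assigns a distribution on $\mathcal A$ to each $x$.

For a law $F$ on $[0,1]$, let $T_F(\alpha)=\int\min(y,\alpha)\,dF(y)$. This function is nondecreasing, concave and $1$-Lipschitz, and $T_F(0)=0$. Hence

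$$
T_F(z)\ \ge\ \frac{T_F(\alpha)}{\alpha}\,\min(z,\alpha),\qquad 0\le z\le1,\quad 0<\alpha\le1. \tag{2}
$$

The supremum in (1) is attained at a $\gamma$-quantile and equals the average of the lowest $\gamma$-fraction of the distribution (Rockafellar and Uryasev, 2002). The CVaR of $F$ is therefore

$$
M(F)=\max_{0\le\alpha\le1}\ \frac{T_F(\alpha)-\bar\gamma\alpha}{\gamma}\ \ge\ 0. \tag{3}
$$

Let $M_Q(d)$ be the CVaR of the realized outcome $R(d)$ when $X\sim Q$. The regret of $d$ in this population is

$$
\mathrm{Reg}_Q(d)=\sup_{d'}M_Q(d')-M_Q(d).
$$

Our main object is

$$
\sup_{\mathsf F}\ \inf_{d}\ \sup_{Q}\ \mathrm{Reg}_Q(d), \tag{4}
$$

where the outer supremum is over all covariate spaces and outcome models. The rule may depend on the whole outcome model, but not on $Q$. With the mean in place of CVaR, (4) is zero.

Write $T_a(\alpha\mid x)$ for the truncated mean of $F_a(\cdot\mid x)$, and put $T^*(\alpha\mid x)=\max_aT_a(\alpha\mid x)$. Exchanging the maximizations over $d'$ and $\alpha$ gives

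$$
\sup_{d'}M_Q(d')=\max_{0\le\alpha\le1}\Psi_Q(\alpha),\qquad
\Psi_Q(\alpha)=\frac{\mathbf E_Q[T^*(\alpha\mid X)]-\bar\gamma\alpha}{\gamma}. \tag{5}
$$

This holds whether or not $d'$ may be randomized.

### 2.2 A Motivating Example

For $0<t<s<1$, let $\mathsf F(t,s)$ be the following model with three covariate groups.

- In group 1, a safe treatment gives outcome $t$ and a risky treatment gives a Bernoulli$(s)$ outcome. Any further treatments are copies of the safe one.
- In group 2, every treatment gives outcome $1$.
- In group 3, every treatment gives outcome $t$.

Only group 1 requires a decision.

**Proposition 2.1.** *In $\mathsf F(t,s)$, suppose that a rule gives the risky treatment to group 1 with probability $q$.*

*(a) If $qs\le\bar\gamma$, its regret under some case mix is at least $(s-t)(1-q)/(1-qs)$.*

*(b) If $0<q'\le q$, $q'(1-s)\le\gamma$ and $q's\le\bar\gamma$, its regret under some case mix is at least $tq'(1-s)/\gamma$.*

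*Proof.* For (a), give mass $\gamma/(1-qs)$ to group 1 and the rest to group 2. The outcomes below $1$ then have total mass $\gamma$, so the rule has CVaR $t(1-q)/(1-qs)$. Always using the risky treatment gives $s(1-q)/(1-qs)$.

For (b), give mass $q'/q$ to group 1 and the rest to group 3. The outcome has mass $q'(1-s)$ at $0$, mass $q's$ at $1$, and the remainder at $t$. Its CVaR is $t\{1-q'(1-s)/\gamma\}$, while the safe treatment gives $t$. ∎

For deterministic rules, take $q=0$ in (a), and take $q=1$ and $q'=\bar\gamma/s$ in (b). The worst-case regret is then at least

$$
s-t\quad\text{for the safe choice},\qquad
\frac{t\bar\gamma(1-s)}{\gamma s}\quad\text{for the risky choice, if }s\ge\bar\gamma. \tag{6}
$$

### 2.3 Existing Rules

For a cutoff $L$, let $d_L(x)\in\arg\max_aT_a(L\mid x)$. Then $M_Q(d_L)\ge\Psi_Q(L)$. By (5), $d_L$ is CVaR-optimal for $Q$ whenever $L$ maximizes $\Psi_Q$; see also Fan et al. (2025) for the first-best rule. Transporting this rule to another population thus amounts to using a fixed cutoff there.

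**Proposition 2.2.** *For $0<L\le1$ and any way of breaking ties,*

$$
\sup_{\mathsf F}\sup_Q\mathrm{Reg}_Q(d_L)=\max\{1-L,\ \bar\gamma L\}.
$$

The mean-optimal rule, which has $L=1$, therefore has worst-case regret $1-\gamma$. The best fixed cutoff is $L=1/(2-\gamma)$, with regret $(1-\gamma)/(2-\gamma)$.

Another natural rule maximizes the conditional $\gamma$-CVaR of each individual (Qi et al., 2019). In $\mathsf F(t,\bar\gamma)$ it chooses the safe treatment however small $t$ is. By (6), its worst-case regret is at least $1-\gamma$, so it offers no better guarantee than ignoring risk.

## 3 Minimax Regret Rules

### 3.1 Deterministic Rules

Define

$$
r_\gamma=\begin{cases}\dfrac{1-\gamma}{2},&0<\gamma\le\frac12,\\[2mm]
\dfrac{1-\gamma}{1+2\sqrt{\gamma(1-\gamma)}},&\frac12\le\gamma<1,\end{cases}
\qquad\qquad h_\gamma=\frac{\gamma\,r_\gamma}{1-\gamma}.
$$

The following rule gives each individual a cutoff of their own.

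> **Algorithm 1.** For an individual with covariates $x$:
>
> 1. Compute the smallest achievable expected shortfall, $\phi_x(\ell)=\min_a\mathbf E[(\ell-R(a))_+\mid X=x]$.
> 2. Let $\ell(x)$ be the largest $\ell\in[r_\gamma+h_\gamma,\ 1-r_\gamma]$ with $\phi_x(\ell)\le h_\gamma$. If there is none, set $\ell(x)=r_\gamma+h_\gamma$.
> 3. Assign $d^\dagger(x)\in\arg\max_aT_a(\ell(x)\mid x)$.

**Theorem 3.1.** *Let outcomes lie in $[0,1]$, and let $2\le K<\infty$ and $0<\gamma<1$. Over deterministic rules,*

$$
\sup_{\mathsf F}\inf_d\sup_Q\mathrm{Reg}_Q(d)=r_\gamma .
$$

*The rule $d^\dagger$ satisfies $\mathrm{Reg}_Q(d^\dagger)\le r_\gamma$ for every outcome model and every case mix. The lower bound holds already for one model with three covariate values and two possible case mixes.*

**Remark 3.1.** The rule $d^\dagger$ uses only the individual's own conditional laws, and the value $r_\gamma$ does not depend on $K$. Individuals with better prospects receive higher cutoffs. The point at which an expected shortfall reaches a given constant is a familiar index. It is the reservation value of Weitzman (1979), written for costs, and up to sign it is a shortfall risk measure in the sense of Föllmer and Schied (2002). What is new is that a clipped version of this index is minimax for the population CVaR.

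### 3.2 Expected Utility Rules

Most available methods maximize an expected outcome, so it is useful to know whether transforming the outcome is enough. Call a bounded measurable function $U$ on $[0,1]$ a *utility* if $U(1)>U(0)$. Let $d_U(x)\in\arg\max_a\mathbf E[U(R(a))\mid X=x]$, with ties broken arbitrarily.

**Theorem 3.2.** *Let outcomes lie in $[0,1]$ and let $2\le K<\infty$.*

*(a) If $\gamma\le1/2$, the utility*

$$
U_\gamma(y)=\min\Big(y,\frac{1-\gamma}2\Big)+\min\Big(y,\frac{1+\gamma}2\Big)
$$

*satisfies $\mathrm{Reg}_Q(d_{U_\gamma})\le r_\gamma$ for every outcome model and every case mix.*

*(b) If $\gamma>1/2$, then for every utility $U$ there are an outcome model and a case mix with $\mathrm{Reg}_Q(d_U)>r_\gamma$.*

Thus for $\gamma\le1/2$ the sum of two truncated means is minimax, although by Proposition 2.2 no single truncated mean is.

### 3.3 Randomized Rules

By (5), randomization is useless when the case mix is known. It does help when the case mix is unknown. Let $\mathcal A=\{1,-1\}$ and $\gamma_0=1-\sqrt3/2\approx0.134$. Put $\tilde r_\gamma=\rho^2$, where

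$$
\rho=\begin{cases}
\dfrac{1-\gamma}{\gamma+\sqrt{2-\gamma}},&0<\gamma\le\gamma_0,\\[3mm]
\dfrac{1}{1+2\sqrt\gamma},&\gamma_0\le\gamma\le\frac12,\\[3mm]
\dfrac{\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}},&\frac12\le\gamma<1.
\end{cases} \tag{7}
$$

To define the rule, set $e=(1-2\rho-\rho^2)_+$ and

$$
m(\alpha)=\max\{\alpha-\tilde r_\gamma,\ \min(\alpha+e,\ 1-2\tilde r_\gamma)\},\qquad
c(\alpha)=\gamma\tilde r_\gamma+\bar\gamma\{\alpha-m(\alpha)\}. \tag{8}
$$

Let $\tilde d$ assign treatment $1$ at $x$ with the largest probability $q\in[0,1]$ such that, for all $\alpha\in(\tilde r_\gamma,1]$,

$$
T_{-1}(\alpha\mid x)\le(1-q)\,T_{-1}(m(\alpha)\mid x)+q\,T_1(m(\alpha)\mid x)+c(\alpha). \tag{9}
$$

**Theorem 3.3.** *Let outcomes lie in $[0,1]$, and let $K=2$ and $0<\gamma<1$. Over randomized rules,*

$$
\sup_{\mathsf F}\inf_d\sup_Q\mathrm{Reg}_Q(d)=\tilde r_\gamma<r_\gamma .
$$

*The rule $\tilde d$ is well defined and satisfies $\mathrm{Reg}_Q(\tilde d)\le\tilde r_\gamma$ for every outcome model and every case mix.*

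**Remark 3.2.** Randomization reduces the minimax regret by a third at $\gamma=1/4$. The relative gain vanishes at both extremes. Both values tend to $1/2$ as $\gamma\to0$, and both are asymptotic to $1-\gamma$ as $\gamma\to1$.

## 4 Excess Value Bounds

In practice the outcome model is estimated from a trial. The next result separates the cost of estimation from the cost of not knowing the case mix.

**Proposition 4.1.** *Let outcomes lie in $[0,1]$, and let $Q$ be any case mix.*

*(a) Let $\hat d$ be the output of Algorithm 1 applied to estimated conditional laws on $[0,1]$, with truncated means $\hat T_a$. Then*

$$
\mathrm{Reg}_Q(\hat d)\le r_\gamma+\frac2\gamma\,\mathbf E_Q\Big[\max_a\sup_\alpha\big|\hat T_a(\alpha\mid X)-T_a(\alpha\mid X)\big|\Big].
$$

*For $K=2$, the same bound holds for the estimated version of $\tilde d$, with $\tilde r_\gamma$ in place of $r_\gamma$.*

*(b) If $\gamma\le1/2$, every rule $d$ satisfies*

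$$
\mathrm{Reg}_Q(d)\le r_\gamma+\frac1\gamma\Big\{\sup_{d'}\mathbf E_Q[U_\gamma(R(d'))]-\mathbf E_Q[U_\gamma(R(d))]\Big\}.
$$

The term in braces is the ordinary regret for the outcome $U_\gamma(R)$, and it is the $Q$-average of a nonnegative function of $X$. If $dQ/dP\le\Gamma$, where $P$ is the case mix of the trial, it is at most $\Gamma$ times the ordinary regret in the trial. Existing convergence rates for mean-optimal IDRs can then be used directly.

## 5 Numerical Comparison

Table 1 evaluates the formulas above. Its first three levels are those used in the experiments of Qi et al. (2023).

**Table 1.** Worst-case CVaR regret as a fraction of the outcome range.

| Rule | $\gamma=0.1$ | $\gamma=0.25$ | $\gamma=0.5$ | $\gamma=0.8$ |
|---|---|---|---|---|
| Conditional CVaR (lower bound) | 0.900 | 0.750 | 0.500 | 0.200 |
| Mean-optimal | 0.900 | 0.750 | 0.500 | 0.200 |
| Best fixed cutoff | 0.474 | 0.429 | 0.333 | 0.167 |
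| Minimax deterministic | 0.450 | 0.375 | 0.250 | 0.111 |
| Minimax randomized ($K=2$) | 0.371 | 0.250 | 0.172 | 0.095 |

For $\gamma\le1/2$, the minimax deterministic rule halves the worst-case regret of the mean-optimal rule. The remaining loss is still large. When covariate data from the target population are available, these numbers are a reason to choose the cutoff again from (5), which requires no new outcomes.

## 6 Discussion and Extensions

The mean-optimal rule is a property of the outcome model alone, while the CVaR-optimal rule also depends on the population. We have found the exact worst-case cost of this difference for bounded outcomes. We close with one extension and some open questions.

### 6.1 Small Shifts

The target case mix may be known to be close to the trial case mix $P$. Let $\mathcal Q_\varepsilon(P)$ consist of all $Q\ll P$ with $dQ/dP\le1+\varepsilon$.

**Proposition 6.1.** *Let outcomes lie in $[0,1]$ and let $0<\varepsilon\le1-\gamma$. Over deterministic rules, which may now depend on $P$,*

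$$
\frac{\varepsilon}{2(\gamma+\varepsilon)}\ \le\ \sup_{\mathsf F,P}\ \inf_d\ \sup_{Q\in\mathcal Q_\varepsilon(P)}\mathrm{Reg}_Q(d)\ \le\ \frac{\varepsilon}{2\gamma}.
$$

*The upper bound is achieved by $d_L$, where $L$ is an optimal cutoff in (5) for $P$ at the level $(\gamma+\varepsilon/2)/(1+\varepsilon)$.*

The two bounds agree to first order as $\varepsilon/\gamma\to0$. For small shifts it is therefore enough to use the criterion of Qi et al. (2023) at a level moved slightly toward $1/2$. On the other hand, if $\gamma\le1/2$, then $\varepsilon=\gamma$ can already force a regret of $1/4$, and $\varepsilon=1-\gamma$ can force the full value $r_\gamma$.

### 6.2 Open Questions

For randomized rules with $K\ge3$, our results place the minimax regret between $\tilde r_\gamma$ and $r_\gamma$, and we have not determined it. We also leave open the exact value in Proposition 6.1 for intermediate $\varepsilon$, and the analogue of (4) for the mean–CVaR and two-sided truncated criteria of Qi et al. (2023).

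## Appendix: Proofs

### A.1 A Pointwise Condition for Small Regret

The upper bounds in Theorems 3.1 and 3.3 rest on one idea. The best rule for $Q$ is evaluated at its own cutoff $\alpha$, but our rule may be evaluated at a different cutoff $m(\alpha)$. Write $T_d(\cdot\mid x)$ for the conditional truncated mean under a possibly randomized rule $d$.

**Lemma A.1.** *Let $r\ge0$ and $m:(r,1]\to[0,1]$. Suppose that for all $x$ and all $\alpha\in(r,1]$,*

$$
T^*(\alpha\mid x)\le T_d(m(\alpha)\mid x)+\gamma r+\bar\gamma\{\alpha-m(\alpha)\}. \tag{10}
$$

*Then $\mathrm{Reg}_Q(d)\le r$ for every $Q$.*

*Proof.* If $\alpha\le r$, then $\Psi_Q(\alpha)\le\alpha\le M_Q(d)+r$. If $\alpha>r$, integrating (10) and using (3) gives

$$
\gamma\Psi_Q(\alpha)\le\mathbf E_Q[T_d(m(\alpha)\mid X)]-\bar\gamma m(\alpha)+\gamma r\le\gamma M_Q(d)+\gamma r .
$$

Now apply (5). ∎

### A.2 Proof of Proposition 2.2

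Let $F$ be the outcome law under $d_L$, and let $G$ be the law under any other rule. Then $T_G(L)\le T_F(L)$.

If $\alpha\ge L$, then $T_G(\alpha)\le T_F(L)+\alpha-L$. Hence $\{T_G(\alpha)-\bar\gamma\alpha\}/\gamma\le M(F)+1-L$.

If $\alpha\le L$, then $T_G(\alpha)\le\alpha$ gives

$$
\frac{T_G(\alpha)-\bar\gamma\alpha}\gamma\le T_G(\alpha)\le T_F(L)\le\gamma M(F)+\bar\gamma L\le M(F)+\bar\gamma L .
$$

This proves the upper bound.

For the lower bound use (6). If $L<1$, the rule strictly prefers the safe treatment in $\mathsf F(L,s)$, and $s-L\to1-L$ as $s\uparrow1$. It strictly prefers the risky treatment in $\mathsf F(t,\bar\gamma)$ when $t<\bar\gamma L$, and its worst-case regret there is at least $t$. Let $t\uparrow\bar\gamma L$. ∎

### A.3 Proof of Theorem 3.1

Write $r=r_\gamma$ and $h=h_\gamma$, so that $\bar\gamma h=\gamma r$ and $\bar\gamma(r+h)=r$. If $\gamma\le1/2$, then $h=\gamma/2$ and $r+h=1/2$. If $\gamma\ge1/2$, then $h\ge r$ and $\sqrt r+\sqrt h=1$. In both cases

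$$
\alpha_1:=1-r-h\ \le\ r+h\ \le\ 1-r .
$$

**Lower bound.** Take $(t,s)=(r,\bar\gamma)$ if $\gamma\le1/2$, and $(t,s)=(\sqrt{rh},\sqrt r)$ if $\gamma\ge1/2$. In the second case $\sqrt r=r+\sqrt{rh}\le r+h$, so $s\ge r/(r+h)=\bar\gamma$. In each case both quantities in (6) equal $r$.

**Upper bound.** The function $\phi_x(z)=z-T^*(z\mid x)$ is continuous and nondecreasing. For $z\in(r+h,1-r]$ we have $\ell(x)\ge z$ exactly when $\phi_x(z)\le h$. Thus $\ell(x)$ is measurable, and so is $d^\dagger$ if ties are broken in a fixed order.

Fix $x$ and drop it from the notation. Put $\ell=\ell(x)$, $T=T_{d^\dagger}$ and $\tau=T(\ell)=T^*(\ell)$. By the definition of $\ell$,

$$
\ell>r+h\ \Rightarrow\ \ell-\tau\le h,\qquad\qquad \ell<1-r\ \Rightarrow\ \ell-\tau\ge h. \tag{11}
$$

We first show that

$$
\tau(1-\ell)/\ell\le r. \tag{12}
$$

If $\ell=1-r$, this follows from $\tau\le\ell$. Otherwise (11) bounds the left side by $1+h-\ell-h/\ell$. For $\gamma\ge1/2$, this is at most $(1-\sqrt h)^2=r$. For $\gamma\le1/2$, it decreases in $\ell$ on $[\sqrt h,1]$, and $\ell\ge1/2\ge\sqrt h$, so it is at most $1/2-h=r$. This proves (12).

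Now take $m(\alpha)=\min(\alpha+h,1-r)$. Condition (10) becomes

$$
T^*(\alpha)\le T(m(\alpha))+\bar\gamma(\alpha-\alpha_1)_+ .
$$

*Case $r<\alpha\le\alpha_1$.* Here $m=\alpha+h$ and $\alpha\le\ell$. If $\ell\le m$, then $T^*(\alpha)\le\tau\le T(m)$. If $\ell>m$, then $\ell>r+h$. Since $z-T(z)$ is nondecreasing, (11) gives $m-T(m)\le\ell-\tau\le h$. Hence $T(m)\ge\alpha\ge T^*(\alpha)$.

*Case $\alpha\ge\alpha_1$.* Here $m=1-r\ge\ell$, so $T(m)\ge\tau$. By monotonicity and (2),

$$
T^*(\alpha)\le\tau+\tau(\alpha-\ell)_+/\ell .
$$

The last term is convex in $\alpha$. It vanishes at $\alpha_1$, and by (12) it is at most $r$ at $\alpha=1$. The affine function $\bar\gamma(\alpha-\alpha_1)$ takes the values $0$ and $r$ at these two points, so it dominates the last term on $[\alpha_1,1]$.

Lemma A.1 completes the proof. ∎

### A.4 Proofs of Theorem 3.2 and Proposition 4.1

Keep the notation $r,h$ of Section A.3.

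**Theorem 3.2(a) and Proposition 4.1(b).** Here $\gamma\le1/2$ and $2r=\bar\gamma$. The expectation of $U_\gamma$ under a law $F$ is $V(F)=T_F(r)+T_F(1-r)$. Both statements follow once we show that, for all laws $F,G$ on $[0,1]$,

$$
\delta:=M(G)-M(F)-r>0\quad\Longrightarrow\quad V(G)\ge V(F)+\gamma\delta .
$$

Write $f=M(F)$ and $g=M(G)$. By (3), $T_F(z)\le\gamma f+\bar\gamma z$ for every $z$, and also $T_F(r)\le r$. Therefore

$$
V(F)\le2\gamma f+\bar\gamma\le f+2r,\qquad\qquad V(F)\le\gamma(f+r)+\bar\gamma. \tag{13}
$$

Let $\alpha$ attain (3) for $G$. Then $\gamma g+\bar\gamma\alpha=T_G(\alpha)\le\alpha$, so $\alpha\ge g>r$.

If $\alpha\ge1-r$, then (2) and the second bound in (13) give

$$
V(G)\ge T_G(\alpha)/\alpha\ge\gamma g+\bar\gamma\ge V(F)+\gamma\delta .
$$

If $\alpha<1-r$, then (2) and the first bound in (13) give

$$
V(G)\ge\Big(1+\frac r\alpha\Big)T_G(\alpha)=g+r+(\alpha-g)\Big(\bar\gamma-\frac{\gamma r}\alpha\Big)\ge g+r\ge V(F)+\delta .
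$$

**Theorem 3.2(b).** Normalize $U(0)=0$ and $U(1)=1$, and suppose that the regret of $d_U$ never exceeds $r$. Put $t_0=\sqrt{rh}$ and $s_0=\sqrt r$. Since $h>r$,

$$
t_0>r,\qquad s_0>\bar\gamma,\qquad s_0=t_0+r=\frac{t_0}{t_0+h}.
$$

We must have $U(t_0)\le s_0$. Otherwise the rule chooses the safe treatment in $\mathsf F(t_0,s)$ for some $s>s_0$, and (6) gives a regret above $r$.

Fix $t\in(r,t_0)$. We must also have $U(t)\ge t/(t+h)$. Otherwise the rule chooses the risky treatment in $\mathsf F(t,s)$ for $s$ just below $t/(t+h)$. Such an $s$ exceeds both $t$ and $\bar\gamma$, and (6) gives a regret above $\bar\gamma h/\gamma=r$.

Choose $\sigma$ with

$$
\frac t{t_0}<\sigma<\frac{t(t_0+h)}{t_0(t+h)}<1,
$$

and let $s\in(s_0,1)$. Consider a population with two groups.

- The first has mass $w=\bar\gamma/s$. Its treatments give the constant $t_0$ or a Bernoulli$(s)$ outcome. The rule chooses the latter, since $s>U(t_0)$.
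- The second has mass $1-w$. Its treatments give the constant $t$, or $t_0$ times a Bernoulli$(\sigma)$ variable. The rule chooses the former, since $\sigma U(t_0)\le\sigma s_0<U(t)$.

Under $d_U$ the outcome has mass $\bar\gamma$ at $1$, so $\gamma M_Q(d_U)=(1-w)t$. Evaluating the opposite rule at the cutoff $t_0$ gives

$$
\gamma\,\mathrm{Reg}_Q(d_U)\ge(w-\bar\gamma)t_0+(1-w)(\sigma t_0-t).
$$

As $s\downarrow s_0$, the first term tends to $\bar\gamma h=\gamma r$ and the second has a positive limit. This is a contradiction.

**Proposition 4.1(a).** Let $\eta$ be the expectation in the statement. By (3), the values of any rule in the true and estimated models differ by at most $\eta/\gamma$. Regrets therefore differ by at most $2\eta/\gamma$. Apply Theorem 3.1 or Theorem 3.3 in the estimated model. ∎

### A.5 Proof of Theorem 3.3

In this section $r=\tilde r_\gamma=\rho^2$ and $c_0=\gamma r-\bar\gamma e$. Call the three ranges in (7) I, II and III.

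**Step 1: the constants.** Direct substitution gives the following.

- In range I, $\gamma(1+\rho)^2=1-2r$, $\ 1/3\le r<1/2$ and $e=0$.
- In range II, $\gamma=(1-\rho)^2/(4r)$, $\ \sqrt2-1\le\rho\le1/\sqrt3$, $\ e=0$ and $\sqrt{c_0}=(1-\rho)/2$.
- In range III, $\gamma=(1-2\rho)/(1-\rho)^2$, $\ \rho\le\sqrt2-1$ and $e=1-2\rho-r$. Moreover $\sqrt{c_0}=r/(1-\rho)$ and $\sqrt{c_0+e}=(1-2\rho)/(1-\rho)$.

In particular $c_0>0$. We also have

$$
1-2r\le\gamma(1+\rho)^2\quad\text{in all three ranges}, \tag{14}
$$

$$
\sqrt{c_0+e}+\rho\sqrt{c_0}=(1-r+e)/2\quad\text{in ranges II and III}. \tag{15}
$$

In range II, (14) is equivalent to $(1-3r)^2\ge0$. In range III, its right side equals $1+2\rho e/(1-\rho)^2$. Identity (15) is immediate in range II, and in range III it follows from $1-2\rho+\rho^3=(1-\rho)(1-\rho-\rho^2)$.

We next check that $r<r_\gamma$. In range I this follows from $1-2r>\gamma$. In range II we have $r\le1/3<r_\gamma$ for $\gamma\le1/4$, and $r<1/4\le r_\gamma$ for $\gamma>1/4$. In range III it follows from $r_\gamma=\bar\gamma/(\sqrt\gamma+\sqrt{\bar\gamma})^2$.

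**Step 2: the lower bound.** Use $\mathsf F(t,s)$ and a threshold $q^*$ chosen as follows.

| Range | $t$ | $s$ | $q^*$ | $q^*s$ | $s-t$ |
|---|---|---|---|---|---|
| I | $r$ | $1-\gamma(1+\rho)$ | $\frac1{1+\rho}$ | $q^*-\gamma$ | $\rho\{\rho+\gamma(1+\rho)\}$ |
| II | $\frac{1-r}2$ | $\frac{1+\rho}2$ | $\frac1{1+\rho}$ | $\frac12$ | $\frac{\rho(1+\rho)}2$ |
| III | $\rho$ | $\frac\rho{1-\rho}$ | $\frac\rho{1-\rho}$ | $\bar\gamma$ | $\frac r{1-\rho}$ |

In each row $q^*s\le\bar\gamma$, $t\ge r$, and

$$
\frac{(s-t)(1-q^*)}{1-q^*s}=\frac{tq^*(1-s)}\gamma=r .
$$

Hence also $q^*(1-s)\le\gamma$. If the rule has $q\le q^*$, apply Proposition 2.1(a), whose bound decreases in $q$. If $q\ge q^*$, apply Proposition 2.1(b) with $q'=q^*$. Either way the regret is at least $r$.

**Step 3: reduction of the upper bound to two inequalities.** The function $m$ in (8) is continuous and nondecreasing, and $\alpha-r\le m(\alpha)\le\alpha+e$. Therefore

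$$
c(\alpha)\ge\max\{c_0,\ \alpha-m(\alpha)\}. \tag{16}
$$

Fix $x$. Let $F$ and $G$ be the conditional laws under treatments $-1$ and $1$, and put $F_q=(1-q)F+qG$. For $\alpha,\beta\in(r,1]$, define

$$
\begin{aligned}
I_\beta&=\{q\in[0,1]:\ T_F(\beta)\le T_{F_q}(m(\beta))+c(\beta)\},\\
J_\alpha&=\{q\in[0,1]:\ T_G(\alpha)\le T_{F_q}(m(\alpha))+c(\alpha)\}.
\end{aligned}
$$

These are closed intervals. By (16) and the Lipschitz property, $0\in I_\beta$ and $1\in J_\alpha$. The probability defined by (9) is thus $\inf_\beta\max I_\beta$. It is measurable in $x$, because by continuity (9) need only be checked at rational cutoffs.

If every $I_\beta$ meets every $J_\alpha$, this probability lies in all the intervals. That is condition (10), and Lemma A.1 then finishes the proof. The claim $I_\beta\cap J_\alpha\ne\emptyset$ is symmetric in the two treatments, so we may assume $\beta\le\alpha$.

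Put $s_1=T_F(\beta)/\beta$ and $s_2=T_G(\alpha)/\alpha$. Replace $F$ by the law of $\beta$ times a Bernoulli$(s_1)$ variable, and $G$ by the law of $\alpha$ times a Bernoulli$(s_2)$ variable. By (2), this can only shrink the two intervals. If $s_2\ge s_1$, then $T_G\ge T_F$ after the replacement, and $q=1$ lies in both intervals.

Otherwise divide both inequalities by $s_1$, and use $c/s_1\ge c$. With $s=s_2/s_1\in[0,1)$, $b=m(\beta)$ and $a=m(\alpha)$, it suffices to find $q\in[0,1]$ such that

$$
(1-q)\min(b,\beta)+qs\min(b,\alpha)+c(\beta)\ge\beta, \tag{17}
$$

$$
(1-q)\min(a,\beta)+qs\min(a,\alpha)+c(\alpha)\ge s\alpha. \tag{18}
$$

By (16), $q=0$ solves (17) and $q=1$ solves (18).

**Step 4: reduction to four values of $\alpha$.** Fix $\beta\in(r,1]$ and $s\in[0,1)$. If $\alpha\le b$, then $\beta\le\alpha\le b\le a$. The choice of $q\in\{0,1\}$ that maximizes $(1-q)\beta+qs\alpha$ then solves both inequalities.

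For $\alpha\ge\alpha_0:=\max(\beta,b)$, inequality (17) does not involve $\alpha$. Let $q_0$ be its largest solution. The pair (17)–(18) is solvable exactly when $q_0$ solves (18).

At $q=q_0$, the left side of (18) minus the right side is concave in $\alpha$ on every interval where $m$ is affine. The breakpoints of $m$ are $\alpha_2:=1-2r-e$ and $1-r$. It is therefore enough to solve the pair at those of the points $\alpha_0$, $1$, $1-r$ and $\alpha_2$ that lie in $[\alpha_0,1]$.

**Step 5: the four cases.**

*Case $\alpha=\alpha_0$.* We have already treated $\alpha_0=b$. If $\alpha_0=\beta$, take $q=0$.

*Case $\alpha=1$.* Here $a=1-r$ and $c(1)=r$. If $s\le\beta+r$, take $q=0$. Otherwise put

$$
p=1-s,\qquad D=1-r-\beta>p,\qquad k=\frac{D-p}r,\qquad q=\frac k{k+p}.
$$

Inequality (18) reads $(1-q)\{s(1-r)-\beta\}\le rp$. It holds with equality, because $s(1-r)-\beta=r(k+p)$.

To verify (17), note that $p+rk=D$. By the Cauchy–Schwarz inequality,

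$$
\frac up+\frac vk\ge\frac{(\sqrt u+\rho\sqrt v)^2}D\qquad\text{for }u,v\ge0. \tag{19}
$$

Suppose first that $\beta\ge1-2r$. Then $b=1-2r$, and (17) reads $qp(1-2r)\le\gamma D$. Since $1/(qp)=1/p+1/k$, this follows from (19) and (14).

Suppose next that $\beta<1-2r$. Then $r<1/3$, so we are in range II or III, and $b\ge\beta$. Inequality (17) reads $q(\beta-sb)\le c(\beta)$, which is equivalent to

$$
b\le\frac{c(\beta)+b-\beta}p+\frac{c(\beta)}k .
$$

By (19), it suffices to show that

$$
b(1-r-\beta)\le\Big\{\sqrt{c(\beta)+b-\beta}+\rho\sqrt{c(\beta)}\Big\}^2 \tag{20}
$$

for all $\beta\in[0,1-2r]$, with $b=m(\beta)$.

For $\beta\le\alpha_2$ we have $b=\beta+e$ and $c(\beta)=c_0$. The left side of (20) is at most $(1-r+e)^2/4$, which equals the right side by (15).

On $[\alpha_2,1-2r]$, $b$ is constant, so the left side is affine in $\beta$ and the right side is concave. We have just proved (20) at $\alpha_2$, and at $1-2r$ it is (14). So it holds on the whole interval.

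*Case $\alpha=1-r$.* Here $a=1-2r$ and $c(\alpha)=r$. If $\beta\ge1-2r$, take $q=0$. Otherwise take the $q$ that works for $\alpha=1$. The slack in (18) exceeds its value at $\alpha=1$ by $(1-q)sr\ge0$.

*Case $\alpha=\alpha_2>\alpha_0$.* Here $r+e<b=\beta+e<\alpha_2$, so $r<1/3$ and we are again in range II or III. The two inequalities read

$$
q(\beta-sb)\le c_0,\qquad (1-q)(s\alpha_2-\beta)\le c_0 .
$$

If $\beta\le sb$, take $q=1$, and if $s\alpha_2\le\beta$, take $q=0$. Otherwise a solution exists provided that

$$
S:=\frac{c_0}{\beta-sb}+\frac{c_0}{s\alpha_2-\beta}\ge1 .
$$

We have $\alpha_2(\beta-sb)+b(s\alpha_2-\beta)=\beta(\alpha_2-e-\beta)\le(\alpha_2-e)^2/4$. The Cauchy–Schwarz inequality then gives

$$
S\ge\frac{4c_0(\sqrt{\alpha_2}+\sqrt b)^2}{(\alpha_2-e)^2}.
$$

The numbers $r+e$ and $\alpha_2$ lie in $[r,1-2r]$ and sum to $1-r$. By concavity of the square root,

$$
\sqrt{\alpha_2}+\sqrt b\ \ge\ \sqrt{\alpha_2}+\sqrt{r+e}\ \ge\ \rho+\sqrt{1-2\rho^2}.
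$$

In range III we have $0<\alpha_2-e=4\rho-1$. Thus $1/4<\rho<1/\sqrt3$ in both ranges. The concave function $\rho+\sqrt{1-2\rho^2}$ exceeds $8/7$ at both ends of this interval, and hence throughout it. It remains to check that $16\sqrt{c_0}\ge7(\alpha_2-e)$.

In range II this is $14\rho^2-8\rho+1\ge0$, which holds because $\rho>2/5$. In range III it is $44\rho^2-35\rho+7\ge0$, which holds because the discriminant is $-7$. ∎

### A.6 Proof of Proposition 6.1

For the lower bound use $\mathsf F(s/2,s)$ with $s=\varepsilon/(\gamma+\varepsilon)$, and let $P=(\gamma+\varepsilon,\bar\gamma,0)/(1+\varepsilon)$. Both $(\gamma,\bar\gamma,0)$ and $(\gamma+\varepsilon,\bar\gamma-\varepsilon,0)$ belong to $\mathcal Q_\varepsilon(P)$. Under the first, the safe and risky treatments have CVaR $s/2$ and $s$. Under the second, they have CVaR $s/2$ and $0$. Every deterministic rule thus has regret $s/2$ under one of them.

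For the upper bound, write $Q=(1+\varepsilon)P-\varepsilon N$, where $N$ is a probability measure. Put $\gamma'=(\gamma+\varepsilon/2)/(1+\varepsilon)$. Then

$$
\gamma\Psi_Q(\alpha)=(1+\varepsilon)\big\{\mathbf E_P[T^*(\alpha\mid X)]-(1-\gamma')\alpha\big\}+\varepsilon\big\{\alpha/2-\mathbf E_N[T^*(\alpha\mid X)]\big\}.
$$

The first term is maximized at $L$. The second is $(\varepsilon/2)$-Lipschitz, because $T^*$ is nondecreasing and $1$-Lipschitz. Hence, for every $\alpha\in[0,1]$,

$$
\Psi_Q(\alpha)\le\Psi_Q(L)+\frac{\varepsilon}{2\gamma}\le M_Q(d_L)+\frac{\varepsilon}{2\gamma}.
$$

Now apply (5). ∎
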